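# Sharp Comparison of Restricted $p$-Isometry Conditions for Partially Sparse Signal Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix $0<p\le1$ and $p<q\le2$. We bound the conditioning lost when row operations convert a partial restricted $p$-isometry of order $s$ into a partial restricted $q$-isometry. With $n$ sparse unknowns and $m$ effective measurements, the bound is attained up to a constant factor whenever $s\ge2$ and $C_0s\ln(en/s)\le m\le n/2$, even if the columns may also be rescaled. It takes three different forms, according as $q<1$, $q=1$, or $q>1$.

## 1. Introduction

In partially sparse signal recovery (PSSR), one observes $M$ linear measurements of a vector with a sparse part of length $n$ and an unrestricted part of length $r$. Vaswani and Lu [1] used this model in imaging. Bandeira et al. [2] analyzed it by projecting out the unrestricted part, which leaves $m=M-r$ effective measurements.

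Recovery is usually certified by a restricted isometry property (RIP). Chartrand [3] applied the classical, Euclidean RIP to $l_p$-minimization, and Cai and Zhang [4] found its sharp high-order form for $p=1$. Chartrand and Staneva [5] introduced the $p$-RIP, which measures the observations in $l_p$. Bi et al. [6] extended that condition to PSSR and described how the admissible constant changes with $p$.

Different exponents give different isometry constants, so comparing the thresholds does not compare the conditions. Moreover, row operations change the constants without changing the recovery problem. Cahill et al. [7] showed that a matrix can have the null space property although no matrix with the same null space has the classical RIP. Dirksen et al. [8] studied other gaps between isometry properties and recovery. These results leave the following question. If a system satisfies the condition of [6] at exponent $p$, how well conditioned can it be made at a larger exponent $q$?

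Let $s$ be the order of the isometry property, and put $\sigma=m/s$ and $\nu=\min\{m,n/s\}$. For fixed $0<p\le1$ and $p<q\le2$, we show that the restricted condition number need grow by at most a constant times
$$
\Gamma=\begin{cases}\sigma^{1/p-1/q},&q<1,\\ \sigma^{1/p-1}+\ln\nu,&q=1,\\ \sigma^{1/p-1}\,\nu^{1-1/q},&q>1.\end{cases}\tag{1}
$$
Weighting the rows of the projected system achieves this bound. Conversely, when $s\ge2$ and $C_0s\ln(en/s)\le m\le n/2$, we construct systems on which arbitrary row operations and column scalings gain only a constant factor over it. Their $p$-isometry constant is at most any prescribed $\delta>0$, and the constants, including $C_0$, depend on $\delta$. In particular, some systems pass the test of [6] at $p=1$ with an optimal order of measurements, while no such reformulation passes the test of [4] even for $1$-sparse signals.

The best earlier upper bound known to us is $O(\nu^{1/p-1/q})$. It follows from the change-of-density theorems of Maurey [9], Lewis [10], and Schechtman and Zvavitch [11]. For $p=1$ it agrees with (1), and our contribution is the matching example. For $p<1$ and $q=2$, we also improve it by the factor $\min\{s,n/m\}^{1/p-1}$.

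Section 2 gives the definitions and quoted results. Section 3 proves the upper bound and then constructs the examples. Section 4 contains closing comments.

## 2. Preliminaries

Let $A=[A_1,A_2]$, where $A_1\in\mathbb R^{M\times n}$ and $A_2\in\mathbb R^{M\times r}$ has full column rank. The partial $l_p$-minimization problem is
$$
\min\|x\|_p^p\quad\text{s.t. }A_1x+A_2y=b.\tag{2}
$$
Let $B$ be the orthogonal projection onto $(\operatorname{range}A_2)^\perp$. The *reduced matrix* $\Phi=BA_1$ has rank at most $m=M-r$. Write $\Sigma_s$ for the set of $x\in\mathbb R^n$ with $\|x\|_0\le s$ and $\|x\|_2=1$.

**Definition 1** (see [5, 6]). The $p$-isometry constant of $\Phi$, also called the partial $p$-isometry constant of $A$, is
$$\delta_s=\max_{x\in\Sigma_s}\big|\,\|\Phi x\|_p^p-1\big|.$$

**Theorem 2** (see [6, Theorem 6]). *Let $0<p\le1$ and $a>1$, with $ak$ an integer. If*
$$
\delta_{(a+1)k}<\frac{a^{1-p/2}-1}{a^{1-p/2}+1},\tag{3}
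$$
*then every feasible $(x,y)$ with $\|x\|_0\le k$ is the unique minimizer of (2).*

**Definition 3.** For $0<q\le2$, set
$$
\gamma_q(\Phi,s)=\frac{\max_{x\in\Sigma_s}\|\Phi x\|_q}{\min_{x\in\Sigma_s}\|\Phi x\|_q},\qquad
\kappa_q(\Phi,s)=\inf_{T,D}\gamma_q(T\Phi D,s).
$$
Here $T$ is any real matrix with $M$ columns, $D$ is invertible and diagonal, and $\gamma_q=\infty$ if the denominator vanishes.

After the best scalar normalization, (3) reads $\gamma_p(\Phi,(a+1)k)<a^{1/p-1/2}$.

The matrix $T$ accounts for all row operations on (2). Multiplying the constraints by an injective matrix preserves the null space of $\Phi$, so the new reduced matrix has the form $T\Phi$. Conversely, for injective $T$, multiplication by $\binom{TB}{A_2^{\mathsf T}}$ gives the reduced matrix $\binom{T\Phi}{0}$. The matrix $D$ corresponds to a weighted objective.

For $p<q\le2$, stable random variables embed $l_q^M$ almost isometrically in $l_p$, so $\kappa_p\le\kappa_q$. We study the reverse inequality, using four known facts. Throughout, $g$ and $g_\alpha$ denote independent standard normal variables.

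**(F1)** [12]. If finitely many vectors $u_\alpha$ span at most $d$ dimensions, there are $t_\alpha\ge0$, at most $4d$ of them nonzero, such that
$$\sum u_\alpha u_\alpha^{\mathsf T}\preceq\sum t_\alpha u_\alpha u_\alpha^{\mathsf T}\preceq9\sum u_\alpha u_\alpha^{\mathsf T}.$$

**(F2)** [5, Section 3]. For $0<p\le1$ and $0<\delta<1$, there is $C_0=C_0(p,\delta)\ge8$ with the following property. If $m\ge C_0s\ln(en/s)$, then with probability at least $1/2$ a standard Gaussian $m\times n$ matrix $G$ satisfies
$$\left|\frac{\|Gx\|_p^p}{m\,\mathbb E|g|^p}-1\right|\le\frac\delta2\qquad(x\in\Sigma_s).$$

**(F3)** [13]. For $J\ge m$, a standard Gaussian $m\times J$ matrix has operator norm above $3\sqrt J$ with probability at most $e^{-J/2}$.

**(F4)** [14, Lemma 6.3 and Theorem 4.12]. Let $X_1,\dots,X_t$ be bounded i.i.d. vectors, $K$ a bounded set, and $\varphi$ a $1$-Lipschitz function with $\varphi(0)=0$. With independent random signs $\varepsilon_i$,
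$$
\mathbb E\sup_{z\in K}\Big|\frac1t\sum_i\varphi(\langle X_i,z\rangle)-\mathbb E\varphi(\langle X_1,z\rangle)\Big|
\le\frac4t\,\mathbb E\sup_{z\in K}\Big|\Big\langle\sum_i\varepsilon_iX_i,z\Big\rangle\Big|.
$$

## 3. Main Results

Fix $0<p\le1$ and $p<q\le2$, assume $1\le s\le m\le n$, and put $\rho=\sigma^{1/p-1}$. Constants in $\lesssim$, $\gtrsim$, and $\asymp$ depend only on $p$, $q$, and, where it appears, $\delta$. Powers, maxima, quotients, and inequalities of vectors are taken entrywise.

In Lemmas 4–6, $\Phi\in\mathbb R^{M\times n}$ has rank at most $m$, has columns $v_j$, and satisfies $\max_{\Sigma_s}\|\Phi x\|_p=1$. Cutting a vector into blocks of size $s$ and applying Hölder's inequality gives
$$
\|\Phi z\|_p^p\le\Big(1+\frac{\|z\|_0}{s}\Big)^{1-p/2}\|z\|_2^p\le1+\omega(z),\qquad
\omega(z):=\|z\|_2^2+\frac{\|z\|_0}{s}.\tag{4}
$$
Also, since $|2c|^p\le|c+c'|^p+|c-c'|^p$, a random sign $\varepsilon$ satisfies
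$$
\mathbb E|\varepsilon c+c'|^p\ge\tfrac12|c|^p\qquad(c,c'\in\mathbb R).\tag{5}
$$

The first lemma uses Maurey's minimax argument [9] and a reduction to $O(m)$ vectors in the spirit of Tomczak-Jaegermann [15].

**Lemma 4.** *There is $u>0$ with $\|u\|_p\lesssim1$ such that, for all $j$ and all $x\in\Sigma_s$,*
$$
\sum_i\Phi_{ij}^2u_i^{p-2}\lesssim\sigma^{2/p-1},\qquad\sum_i(\Phi x)_i^2u_i^{p-2}\lesssim\rho^2\nu.\tag{6}
$$

*Proof.* We first show that
$$
\|\Phi z\|_p\lesssim\rho\,\big(\|z\|_2+\|z\|_1/\sqrt s\big)\qquad(z\in\mathbb R^n).\tag{7}
$$
Let $\beta=\|z\|_1/s>0$. Delete the $s$ entries of $z$ of largest modulus, leaving $z'$ with $\|z'\|_\infty\le\beta$. After changing signs of columns, we may assume $z'\ge0$. Choose a vertex $z''$ of the polytope
$$\{\xi:\ 0\le\xi_j\le\beta,\ \ \Phi\xi=\Phi z',\ \ \textstyle\sum_j\xi_j=\sum_jz'_j\}.$$
At most $m+1$ entries of $z''$ lie strictly between $0$ and $\beta$, and at most $s$ equal $\beta$.

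Sort its nonzero entries decreasingly and cut them into at most $4\sigma$ blocks of size $s$, the last possibly shorter. Each block after the first has Euclidean norm at most $s^{-1/2}$ times the $l_1$-norm of its predecessor. The Euclidean norms therefore sum to at most $2\sqrt s\,\beta$. Hence $\|\Phi z'\|_p\le2(4\sigma)^{1/p-1}\sqrt s\,\beta$, which gives (7).

Now let $(X,K)$ be either $(\{e_1,\dots,e_n\},\sigma^{1/p-1/2})$ or $(\Sigma_s,\rho\sqrt\nu)$. Consider a convex combination
$$\phi^2=\sum_\alpha\lambda_\alpha(\Phi x^\alpha)^2,\qquad x^\alpha\in X,\quad\phi\ge0.$$
Apply (F1) to the vectors $\sqrt{\lambda_\alpha}\,(\Phi x^\alpha,1)$. We obtain $\lambda'_\alpha\ge0$, at most $8m$ of them nonzero, with $\sum\lambda'_\alpha\le9$ and $\phi^2\le\sum\lambda'_\alpha(\Phi x^\alpha)^2$. The vector $z=\sum\sqrt{\lambda'_\alpha}\,g_\alpha x^\alpha$ satisfies
$$\mathbb E\|z\|_2^2\le9,\qquad\mathbb E|g|^p\,\|\phi\|_p^p\le\mathbb E\|\Phi z\|_p^p.$$
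In the first case $\|z\|_0\le8m$, and we use (4). In the second case $\|z\|_0\le8s\nu$, and we use (7). In both cases $\|\phi\|_p\lesssim K$.

The function $\sum_i\phi_i^2\mu_i^{1-2/p}$ is linear in $\phi^2$, which ranges over a compact convex set. It is convex and continuous in $\mu$ on $\{\mu:\mu_i\ge1/M,\ \sum\mu_i\le2\}$. For $\phi\ne0$, the choice $\mu_i=1/M+\phi_i^p/\|\phi\|_p^p$ makes it at most $\|\phi\|_p^2$. By the minimax theorem, a single $\mu$ makes it $\lesssim K^2$ for all $\phi$. Take for $u$ the maximum of the two vectors $\mu^{1/p}$ so obtained. ∎

Next we isolate the large terms in the sums $(\Phi x)_i$.

**Lemma 5.** *There is $\tau\ge u$ with $\|\tau\|_p\lesssim1$ such that the vectors*
$$L(x)_i=\sum_{j:\,|\Phi_{ij}x_j|>\tau_i}|\Phi_{ij}x_j|\qquad(x\in\Sigma_s)$$
*satisfy $\sum_iL(x)_i^{t}\,\tau_i^{p-t}\lesssim\sigma^{t/p-1}$ for $p\le t\le1$.*

*Proof.* For $z\ge0$, let $F(z)=\max_jz_j|v_j|$. Attach independent random signs to the entries of $z$. Then (5), applied in each row, and (4) give $\|F(z)\|_p^p\le2+2\omega(z)$.

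The function $\|F(z)\|_p^p-4\omega(z)$ is upper semicontinuous, vanishes at $0$, and is at most $2-2\omega(z)$. It therefore has a maximizer $z^*$ with $\omega(z^*)\le1$. Put $F=F(z^*)$, so that $\|F\|_p^p\le4$. Replacing $z_j^*$ by $\max\{z_j^*,|x_j|\}$ and using maximality yields
$$\sum_i\big(|\Phi_{ij}x_j|^p-F_i^p\big)_+\le4\,(x_j^2+1/s).$$

Let $\tau=\max\{u,2^{1/p}F\}$, and let $\sum'$ run over the pairs $(i,j)$ with $|\Phi_{ij}x_j|>\tau_i$. Summing the last inequality over the support of $x$, and using (6), we get
$$\sum{}'|\Phi_{ij}x_j|^p\le16,\qquad\sum{}'|\Phi_{ij}x_j|^2\tau_i^{p-2}\lesssim\sigma^{2/p-1}.$$
Hölder's inequality gives $\sum'|\Phi_{ij}x_j|^t\tau_i^{p-t}\lesssim\sigma^{t/p-1}$. The lemma follows because the $t$th power is subadditive. ∎

What remains obeys a weak-type estimate independent of the dimensions.

**Lemma 6.** *Let $H(x)=(|\Phi x|-8L(x))_+$. There is $w\ge\tau$ with $\|w\|_p\lesssim1$ such that*
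$$\sum_{i:\,H(x)_i>tw_i}w_i^p\lesssim\frac1t\qquad(x\in\Sigma_s,\ t>0).$$

*Proof.* We claim that every finite family $x^\alpha\in\Sigma_s$, with weights $\lambda_\alpha\ge0$ and $\sum\lambda_\alpha\le1$, satisfies
$$
\big\|\max_\alpha\lambda_\alpha H(x^\alpha)\big\|_p\lesssim1.\tag{8}
$$
Form $z^\alpha$ by keeping each entry of $x^\alpha$ independently with probability $\lambda_\alpha$. Put $z=\sum\varepsilon_\alpha z^\alpha$, with independent random signs. Then $\mathbb E\,\omega(z)\le2$, so $\mathbb E\|\Phi z\|_p^p\le3$ by (4). By (5), $\mathbb E|(\Phi z^\alpha)_i|^p\le2\,\mathbb E|(\Phi z)_i|^p$ for all $i$ and $\alpha$. Thus (8) follows from
$$
\big(\lambda_\alpha H(x^\alpha)_i\big)^p\lesssim\mathbb E|(\Phi z^\alpha)_i|^p+\tau_i^p.\tag{9}
$$

To prove (9), write $\lambda=\lambda_\alpha$ and $f=(\Phi x^\alpha)_i$. By symmetry, let $f\ge0$. We may assume $L(x^\alpha)_i\le f/8$ and $\tau_i\le\lambda f/8$, since otherwise (9) is immediate. Write $(\Phi z^\alpha)_i=Z+Z'$, where $Z$ collects the indices $j$ with $|\Phi_{ij}x_j^\alpha|\le\tau_i$. The variables $Z$ and $Z'$ are independent, and
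$$\mathbb EZ\ge\tfrac78\lambda f,\qquad\mathbb P\big(|Z'|\le\tfrac14\lambda f\big)\ge\tfrac12,$$
the latter by Markov's inequality.

The variable $S=Z-\mathbb EZ$ is a sum of independent centered terms bounded by $\tau_i$. Let $V$ be its variance. If $V\le\tau_i^2$, Cantelli's inequality gives $\mathbb P(S\ge-\tau_i)\ge1/2$. Otherwise $\mathbb ES^4\le3V^2+\tau_i^2V\le4V^2$. Hölder's inequality then gives $\mathbb ES_+=\frac12\mathbb E|S|\ge\sqrt V/4$, so $\mathbb P(S>0)\ge1/16$ by Cauchy–Schwarz. In either case, $Z+Z'\ge\lambda f/2$ with probability at least $1/32$. This proves (9), and hence (8).

We finish with an extremal argument of Pisier [16]. Let $\mathcal H$ be the closure of the set of all maxima in (8), and choose $H^*\in\mathcal H$ with $\|H^*\|_p$ largest. For $\lambda>0$, the vector $\max\{H^*,\lambda H(x)\}/(1+\lambda)$ belongs to $\mathcal H$. Therefore
$$\sum_i\big(\lambda^pH(x)_i^p-(H_i^*)^p\big)_+\le\big((1+\lambda)^p-1\big)\|H^*\|_p^p\lesssim\lambda.$$
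Take $w=\max\{\tau,2^{1/p}H^*\}$ and $\lambda=1/t$. Every index with $H(x)_i>tw_i$ contributes at least $w_i^p/2$ to the left side. ∎

We can now prove the upper bound.

**Theorem 7.** *Let $0<p\le1$, $p<q\le2$, and $1\le s\le m\le n$. For every $\Phi\in\mathbb R^{M\times n}$ of rank at most $m$, there is a positive diagonal matrix $T$ with*
$$\gamma_q(T\Phi,s)\le C(p,q)\,\Gamma\,\gamma_p(\Phi,s),$$
*where $\Gamma$ is given by (1).*

*Proof.* We may assume $\gamma_p(\Phi,s)<\infty$ and normalize $\Phi$ as above. Let $T=\operatorname{diag}(w_i^{p/q-1})$, and give row $i$ the mass $\mu(\{i\})=w_i^p$. The total mass is $\lesssim1$. For $x\in\Sigma_s$, put $f=|\Phi x|/w$. Then
$$\|\Phi x\|_p=\|f\|_{L_p(\mu)}\lesssim\|f\|_{L_q(\mu)}=\|T\Phi x\|_q.$$
It remains to show that $\|f\|_{L_q(\mu)}\lesssim\Gamma$.

Put $\tilde H=H(x)/w$ and $\tilde L=L(x)/w$, so that $\tilde H\le f\le\tilde H+8\tilde L$. Since $w\ge\tau\ge u$, Lemmas 4–6 give
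$$
\int f^2d\mu\lesssim\rho^2\nu,\qquad\int\tilde L^{q'}d\mu\lesssim\sigma^{q'/p-1}\ \ (p\le q'\le1),\qquad\mu(\tilde H>t)\lesssim\frac1t.
$$

*Case 1* $(q<1)$. The last estimate gives $\int\tilde H^qd\mu\lesssim1$. Hence $\int f^qd\mu\lesssim\sigma^{q/p-1}=\Gamma^q$.

*Case 2* $(q=1)$. Here $\int\tilde L\,d\mu\lesssim\rho$, and
$$\int\tilde H\,d\mu\lesssim\int_0^\infty\min\Big\{1,\frac1t,\frac{\rho^2\nu}{t^2}\Big\}\,dt=2+\ln(\rho^2\nu)\lesssim\rho+\ln\nu.$$

*Case 3* $(q>1)$. For $q=2$, the first estimate is the claim. For $q<2$, use
$$\mu(f>t)\lesssim\min\{\rho/t,\ \rho^2\nu/t^2\}.$$
Integrating against $qt^{q-1}$ and splitting at $t=\rho\nu$ gives $\int f^qd\mu\lesssim\rho^q\nu^{q-1}=\Gamma^q$. ∎

For the examples, we add a common vector to each group of columns of a Gaussian matrix. The added vectors are small in $l_p$, but no linear functional can suppress them in $q$th mean.

**Lemma 8.** *Let $0<\delta<1$ and $m\ge C_0s\ln(en/s)$. Let $W\in\mathbb R^{m\times J}$ with $J\ge m$, and let $k\le J$ and $\ell_0\le\min\{m,n/(2J)\}$ be positive integers. Suppose that*

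1. *$\|Wz\|_p^p\le m$ whenever $\|z\|_0\le s$ and $\|z\|_1\le\sqrt s$;*
2. *some random $k$-sparse vector $\eta\in\mathbb R^J$ with $\mathbb E\eta\eta^{\mathsf T}=I/J$ satisfies $\mathbb E|\langle\zeta,W\eta\rangle|^q\ge\theta^q\|\zeta\|_2^q$ for all $\zeta\in\mathbb R^m$.*

*Then some $\Phi\in\mathbb R^{m\times n}$ has $\delta_s\le\delta$ and*
$$\kappa_q(\Phi,2k\ell)\gtrsim\theta\sqrt\ell\qquad(\ell=1,\dots,\ell_0).$$

*Proof.* Choose disjoint sets $S_1,\dots,S_J$ of $2\ell_0$ column indices each. Let $Q\in\mathbb R^{J\times n}$ have their indicators as rows.

For each $\ell\le\ell_0$, define $U_\pm\in\mathbb R^{n\times J}$ as follows. Column $j$ of $U_+$ equals $(2\ell)^{-1/2}$ on $2\ell$ elements of $S_j$ and vanishes elsewhere. Column $j$ of $U_-$ is obtained by reversing $\ell$ of these signs. Both matrices have orthonormal columns, and
$$QU_+=\sqrt{2\ell}\,I,\qquad QU_-=0.$$
Since $2me^{-m/2}<1/2$, facts (F2) and (F3) provide a matrix $G$ that satisfies the inequality in (F2) and has $\|GU_\pm\|\le3\sqrt J$ for every $\ell\le\ell_0$. Put
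$$\Phi=G+\epsilon WQ,\qquad\epsilon^p=\tfrac\delta2\,\mathbb E|g|^p.$$
For $x\in\Sigma_s$, the first hypothesis applies to $z=Qx$. By the triangle inequality for $\|\cdot\|_p^p$, the matrix $(m\,\mathbb E|g|^p)^{-1/p}\Phi$ has $\delta_s\le\delta$. This normalization does not affect $\kappa_q$.

Suppose that $\gamma=\gamma_q(T\Phi D,2k\ell)$ is finite. The vectors $D^{-1}U_\pm\eta$ are $2k\ell$-sparse, and their entries have the same moduli. Therefore
$$\|T\Phi U_+\eta\|_q\le\gamma\|T\Phi U_-\eta\|_q=\gamma\|TGU_-\eta\|_q.$$
Let $R=\sum\|\zeta\|_2^q>0$, summed over the rows $\zeta$ of $T$. We have $\mathbb E\langle\zeta,GU_\pm\eta\rangle^2\le9\|\zeta\|_2^2$, so $\mathbb E\|TGU_\pm\eta\|_q^q\le3^qR$. Since $\epsilon\sqrt{2\ell}\,W=\Phi U_+-GU_+$, the second hypothesis gives
$$(\epsilon\sqrt{2\ell}\,\theta)^qR\le2(\gamma^q+1)\,3^qR\le4\,(3\gamma)^qR.$$
Hence $\gamma\gtrsim\theta\sqrt\ell$. ∎

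The logarithm in (1) needs one more ingredient, which rests on the classical $1$-stability of the Cauchy law.

**Lemma 9.** *Let $p<1$. There are $C_1=C_1(p)$ and $d_0$ such that, for every integer $d\ge d_0$, some $X\in\mathbb R^{d\times d^2}$ satisfies*
$$
\|Xz\|_p^p\le C_1d\,\|z\|_1^p,\qquad d^{-2}\|X^{\mathsf T}\zeta\|_1\gtrsim(\ln d)\|\zeta\|_2\tag{10}
$$
*for all $z$ and $\zeta$.*

*Proof.* Take independent entries distributed as $\xi\,\mathbf 1\{|\xi|\le d^{1/4}\}$, with $\xi$ standard Cauchy. Such an entry equals $(\xi+\xi')/2$, where $\xi'$ is $\xi$ with its sign reversed when $|\xi|>d^{1/4}$. The variable $\xi'$ is again standard Cauchy. Stability therefore gives
$$\mathbb E|(Xz)_i|^p\le2\,\mathbb E|\xi|^p\,\|z\|_1^p.$$
By symmetry and the inequalities of Khintchine and Jensen,
$$\mathbb E|(X^{\mathsf T}\zeta)_j|\ge2^{-1/2}\,\mathbb E|X_{11}|\,\|\zeta\|_2=\frac{\ln(1+\sqrt d)}{\pi\sqrt2}\,\|\zeta\|_2.$$

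Apply (F4) to the rows, the unit $l_1$-ball, and $\varphi(t)=\max\{|t|,1\}^p-1$. The expected deviation is at most $4d^{-1/4}\sqrt{2\ln(2d^2)}$. Apply it also to the columns, the unit $l_2$-ball, and the function $|t|$. That expected deviation is at most $4d^{-1/4}$. For large $d$, some realization has both deviations at most $1$. Since $|t|^p-1\le\varphi(t)\le|t|^p$, this realization satisfies (10). ∎

**Theorem 10.** *Let $0<p\le1$, $p<q\le2$, $0<\delta<1$, $r\ge0$, and $s\ge2$. Suppose that*
$$C_0(p,\delta)\,s\ln(en/s)\le m\le n/2.$$
*Then there is $A=[A_1,A_2]\in\mathbb R^{(m+r)\times(n+r)}$, with $A_2$ of rank $r$, such that*
$$\delta_s\le\delta\qquad\text{and}\qquad\kappa_q(BA_1,s)\ge c(p,q,\delta)\,\Gamma.$$

*Proof.* It suffices to construct $\Phi\in\mathbb R^{m\times n}$ and take $A=\operatorname{diag}(\Phi,I_r)$. We apply Lemma 8 with $\ell_0=\ell$ and $2k\ell\le s$.

First take $J=m$ and $W=\sqrt s\,\sigma^{1/p}I$. The first hypothesis holds because $\|z\|_p^p\le s^{1-p}\|z\|_1^p$ for $s$-sparse $z$. Let $\eta$ have independent $N(0,1/k)$ entries on a uniformly random $k$-subset $E$, and zeros elsewhere. For a unit vector $\zeta$, we have $\mathbb E\|\zeta_E\|_2^q\ge\mathbb E\|\zeta_E\|_2^2=k/m$. Thus the second hypothesis holds with
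$$
\theta\asymp\sigma^{1/p}\sqrt{s/k}\,(k/m)^{1/q}.\tag{11}
$$
For an integer $1\le\ell\le\frac12\min\{s,n/m\}$ and $k=\lfloor s/(2\ell)\rfloor$, Lemma 8 gives
$$
\kappa_q(\Phi,s)\gtrsim\sigma^{1/p-1/q}\,\ell^{1-1/q}.\tag{12}
$$

*Case 1* $(q<1)$. Take $\ell=1$ in (12).

*Case 2* $(q>1)$. Take the largest permitted $\ell$. Then $\ell\asymp\nu/\sigma$, and the right side of (12) is $\asymp\Gamma$.

*Case 3* $(q=1)$. Taking $\ell=1$ gives an example with $\kappa_1\gtrsim\rho$. Let $d=\lfloor\sqrt\nu\rfloor$. If $d<\max\{4\sigma,d_0\}$, then $\ln\nu\lesssim1+\ln\sigma\lesssim\rho$, and this example suffices.

Otherwise we use a different $W$. Put
$$k=\lceil m/d\rceil\le2m/d\le s/2,\qquad\ell=\lfloor s/(2k)\rfloor,\qquad J=kd^2.$$
Then $J\ge m$ and $2J\ell\le sd^2\le n$. Let $W$ consist of the first $m$ rows of $h\operatorname{diag}(X,\dots,X)$, with $k$ copies of the matrix from Lemma 9 and $h=(2C_1)^{-1/p}k/\sqrt s$. If $\|z\|_1\le\sqrt s$, then (10) and Hölder's inequality give
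$$\|Wz\|_p^p\le h^pC_1d\,k^{1-p}s^{p/2}=dk/2\le m.$$

In each block $\alpha$, independently choose a uniformly random column $X_{j_\alpha}$. Give $\eta$ the entry $g_\alpha/\sqrt k$ there and zeros elsewhere, so that $\mathbb E\eta\eta^{\mathsf T}=I/J$. Pad $\zeta\in\mathbb R^m$ with zeros and split it into blocks $\zeta_\alpha\in\mathbb R^d$. Jensen's inequality and (10) yield
$$\mathbb E|\langle\zeta,W\eta\rangle|\asymp\frac h{\sqrt k}\,\mathbb E\Big(\sum_\alpha\langle\zeta_\alpha,X_{j_\alpha}\rangle^2\Big)^{1/2}\gtrsim\sqrt{k/s}\,(\ln d)\|\zeta\|_2.$$
Since $k\ell\asymp s$, Lemma 8 gives an example with $\kappa_1\gtrsim\ln\nu$. One of the two examples therefore has $\kappa_1\gtrsim\rho+\ln\nu$. ∎

Finally, we compare Theorem 2 with the classical tests. The sufficient conditions for recovery at sparsity $k$ in [3], and in [4] for $p=1$, each imply
$$
\gamma_2(\Phi,t)\le2\,(t/k)^{1/p-1/2}\quad\text{for some }t\ge2.\tag{13}
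$$

**Corollary 11.** *Let $0<p\le1$, $r\ge0$, $s\ge3$, and $C_0(p,1/6)\,s\ln(en/s)\le m\le\sqrt n$. Some system with $m+r$ measurements satisfies (3) at sparsity $\lfloor s/3\rfloor$, while its reduced matrix obeys*
$$
\kappa_2(\Phi,t)\gtrsim\sigma^{1/p-1/2}\sqrt t\qquad(2\le t\le n).\tag{14}
$$
*Consequently, a matrix $T\Phi D$ can satisfy (13) only if $k\lesssim s\,m^{-p/(2-p)}$. For $p=1$ and sufficiently large $n$, it cannot do so for any $k\ge1$.*

*Proof.* Use Lemma 8 with $q=2$, $\delta=1/6$, $\ell_0=\lfloor m/2\rfloor$, the diagonal matrix $W$ above, and a $1$-sparse $\eta$. Condition (3) holds with $a=2$, because $1/6<(\sqrt2-1)/(\sqrt2+1)$.

For $t\le m$, inequality (14) follows from (11) with $\ell=\lfloor t/2\rfloor$. For $t>m$, its left side is infinite. Combining (13) and (14) gives
$$k\lesssim t^{1-p/(2-p)}/\sigma\le s\,m^{-p/(2-p)}.$$
When $p=1$, the last expression is $s/m\lesssim1/\ln n$. ∎

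## 4. Final Remark

Theorems 7 and 10 determine how much weaker the isometry hypothesis of [6] can become when the exponent is lowered. Suppose that $s\asymp n^\alpha$ for a fixed $\alpha\in(0,1)$, and that $m$ is a sufficiently large constant multiple of $s\ln(en/s)$. The worst-case loss in passing from $p$ to $q$ then has order $(\ln n)^{1/p-1/q}$ for $q<1$, and order $(\ln n)^{\max\{1,\,1/p-1\}}$ for $q=1$. For every $q>1$, it is at least a positive power of $n$.

The unrestricted block affects these bounds only through $m=M-r$. Our examples are probabilistic, and our constants are not uniform as $p\to0$ or $q\to1$. Explicit examples and a uniform form of (1) remain to be found.
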